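# A Local Uncertainty Principle and the Critical Density of Sparse Representations in Pairs of Orthonormal Rational Function Bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coherence uncertainty principle for two orthonormal rational function bases concerns a finite number of coefficients, although the expansions are usually infinite. This paper asks how dense two infinite supports must be to carry the same transfer function. For periodic poles, we show that the coherence bound is already reached, up to a constant, within one window of consecutive indices in each basis. For arbitrary pole sequences with separated time scales, we determine the angle between the two coordinate subspaces from the local densities of the supports, with an explicit error. A transition occurs when the densities add up to one. For rational transfer functions, the lower bound one holds exactly for any two distinct Laguerre poles. Uniqueness and reconstruction results follow for supports of unbounded size.

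**Key words:** orthonormal rational function bases; uncertainty principle; local sparsity; large sieve; $l_1$ optimization.

## 1 Introduction

A system with both fast and slow dynamics is often described more economically by two bases than by one. Finite impulse response (FIR) terms suit the fast part, and Laguerre terms suit the slow part. Both are orthonormal rational function (ORF) bases [1]. One therefore seeks representations
$$H=\sum_{k=1}^\infty\alpha_k\phi_k+\sum_{l=1}^\infty\beta_l\psi_l \tag{1.1}$$
in which most coefficients vanish.

Uniqueness of such a representation rests on an uncertainty principle. Let $\mu=\sup_{k,l}|\langle\phi_k,\psi_l\rangle|$ be the mutual coherence. Improving on Donoho and Huo [2], Elad and Bruckstein [3] proved that the supports $S,T$ of a nonzero vector in the two bases satisfy
$$|S|+|T|\ge 2/\mu. \tag{1.2}$$
Ghobber and Jaming [4] gave a stable version. Xiong, Chai and Zhang [5], [6] brought (1.2) to ORF bases by counting the nonzero coefficients that precede a small tail, and studied reconstruction from frequency samples. Larger supports can be treated when they are random [7].

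These results say little about a prescribed support that continues indefinitely, as happens for a train of echoes. This suggests a question specific to the infinite-dimensional setting of [5]: *can both supports in (1.1) have positive density, and what is the critical density?*

For spikes and sinusoids in dimension $n$, the Dirac comb has two evenly spread supports of density $n^{-1/2}$, so no fixed density is admissible. ORF bases turn out to behave differently. The contributions of this paper are:

- A local form of (1.2) for bases with periodic poles, in which coefficients are counted only in a window of length about $1/\mu$.
- Matching upper and lower estimates for the angle between the spans of two supports, for bases with separated time scales. The critical sum of the densities is one.
- An exact density inequality for rational transfer functions in any two distinct Laguerre bases.
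- Uniqueness up to the critical density $1/4$ in each basis when the supports are unknown, and reconstruction at lower densities.

Several ideas have precedents. Measuring sparsity by local density, through the large sieve, is due to Donoho and Logan [8]; see also [9]. Counting nonzero coefficients by blocks is the sparsity in levels of [10]. The closest result known to us is by Wang and Wang [11], who study the Fourier uncertainty principle of Shubin, Vakilian and Wolff [12]. They show that its critical density tends to $1/2$ as the testing scale shrinks. Using specially constructed sets, they also obtain the free-projection expression in (2.5) below as a lower bound for the worst case. Our results concern a different family of transforms. Our estimate is two-sided for *every* pair of supports with given local densities, and above the threshold we obtain functions lying exactly in both spans. The result for rational functions is an analogue of C. Rényi's theorem on Taylor expansions of an entire function at two points [13], and uses the idea behind Pólya's gap theorem [14].

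Section 2 states the uncertainty principles and the uniqueness theorem. Sections 3 and 4 treat reconstruction. Section 5 proves the main result, Theorem 2, and Section 6 concludes. The remaining proofs are in Appendices A–C.

## 2 Local uncertainty principle and uniqueness for infinite representations

We let $z$ denote the unit delay, so that $H_2$ is the Hardy space of the unit disc. Its inner product is $\langle f,g\rangle=\int f\bar g\,d\sigma$, where $\sigma$ is normalized arc length on the unit circle $\mathbb T$. Put
$$\chi_a(z)=\frac{\sqrt{1-|a|^2}}{1-az},\qquad B_a(z)=\frac{z-\bar a}{1-az}.$$
Poles $a_k$ with $|a_k|<1$ and $\sum(1-|a_k|)=\infty$ define the ORF (Takenaka–Malmquist) basis
$$\phi_k=\chi_{a_k}\prod_{j<k}B_{a_j},\qquad k\ge1. \tag{2.1}$$
Constant poles give a Laguerre basis, and $a_k=0$ gives the FIR basis. A second basis $\{\psi_l\}$ is defined by poles $b_l$. We write $\Phi\alpha=\sum\alpha_k\phi_k$ and $\Psi\beta=\sum\beta_l\psi_l$.

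**Definition 1.** For $S,T\subset\mathbb N$, let $X_S$ and $Y_T$ be the closed spans of $\{\phi_k\}_{k\in S}$ and $\{\psi_l\}_{l\in T}$. Their angle $\Theta(S,T)\in[0,\pi/2]$ is defined by
$$\cos\Theta(S,T)=\sup\{|\langle f,g\rangle|:f\in X_S,\ g\in Y_T,\ \|f\|,\|g\|\le1\}.$$

The angle $\angle(f,g)=\arccos\big(|\langle f,g\rangle|/(\|f\|\|g\|)\big)$ satisfies the triangle inequality. Applying it to $H=\Phi\alpha=\Psi\beta$ and its projections onto $X_S$ and $Y_T$ gives
$$\|H\|\sin\Theta(S,T)\le\|\alpha_{S^c}\|+\|\beta_{T^c}\|. \tag{2.2}$$
Thus a positive angle excludes approximate as well as exact concentration on $S$ and $T$. We write $\vartheta(x)=\arcsin\sqrt x$ and note that
$$1-x-y=\cos(\vartheta(x)+\vartheta(y))\cos(\vartheta(x)-\vartheta(y)). \tag{2.3}$$

**Theorem 1 (Local Uncertainty Principle).** *Suppose both pole sequences have period $d$. For an integer $L\ge1$, let $N_L(S)$ be the largest number of elements of $S$ among $dL$ consecutive integers. Put*
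$$h=\frac1L+\frac{\arcsin\mu}{\pi}\quad(d=1),\qquad h=\frac{2d-1}{L}+d^3\mu\quad(d\ge2).$$
*If $N_L(S)+N_L(T)<1/h$, then*
$$\Theta(S,T)\ge\frac\pi2-\vartheta(hN_L(S))-\vartheta(hN_L(T))>0.$$
*In particular, the two supports of every nonzero $H\in H_2$ satisfy $N_L(S)+N_L(T)\ge1/h$.*

**Proof:** See Appendix A.

**Remark 1.** (a) For Laguerre bases, $L\to\infty$ gives $|S|+|T|\ge\pi/\arcsin\mu$, which implies (1.2). Taking $L=\lceil2/\mu\rceil$ shows that two windows of this length, one in each basis, already contain $1/\mu$ nonzero coefficients.

(b) The admissible density must depend on $d$. Take the FIR basis and $b_l=te^{2\pi il/d}$. The function $1/(1-t^dz^d)$ uses one FIR coefficient in every $d$, and only $\psi_1,\dots,\psi_d$. Yet $\mu\le\int|\chi_t|\,d\sigma\to0$ as $t\to1$.

We now drop periodicity and locate the critical density. Set
$$p_k=\frac{1+a_k}{1-a_k},\qquad q_l=\frac{1-b_l}{1+b_l}.$$
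The numbers $\operatorname{Re}p_k=|\phi_k(1)|^2$ and $\operatorname{Re}q_l=|\psi_l(-1)|^2$ are the group delays of $B_{a_k}$ at frequency $0$ and of $B_{b_l}$ at frequency $\pi$.

**Definition 2.** Partition the indices of each basis into finite intervals, called *windows*. The density of $S$ in a window $W$ of the first basis is
$$\rho_W(S)=\frac{\sum_{k\in S\cap W}\operatorname{Re}p_k}{\sum_{k\in W}\operatorname{Re}p_k}.$$
Let $\overline\rho_S$ and $\underline\rho_S$ be its supremum and infimum over $W$, and put
$$\eta_\Phi=\sup_W\Big(\frac2\pi\sum_{k\in W}\operatorname{Re}p_k+\max_{k\in W}|\operatorname{Im}p_k|\Big).$$
Define $\overline\rho_T$, $\underline\rho_T$ and $\eta_\Psi$ likewise, using $q_l$ and the windows $V$ of the second basis. Finally, let $\varepsilon=\eta_\Phi\eta_\Psi$.

For windows of bounded length, $\varepsilon$ is small when the time scales are separated, for example when the $a_k$ stay away from $1$ and the $b_l$ are close to $1$.

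**Theorem 2 (Critical Density).** *Assume $\varepsilon<1$, and let $\gamma=\arcsin\varepsilon$.*

*(1) For all $S,T$,*
$$\Theta(S,T)\ge\frac\pi2-\vartheta(\overline\rho_S)-\vartheta(\overline\rho_T)-\gamma. \tag{2.4}$$
*The right side is positive if $\overline\rho_S+\overline\rho_T<1-\varepsilon$.*

*(2) Suppose some window has at least three elements, $\underline\rho_S,\underline\rho_T>0$, and $\overline\rho_S+\overline\rho_T\le1$. Then*
$$\Theta(S,T)\le\frac\pi2-\vartheta(\underline\rho_S)-\vartheta(\underline\rho_T)+2\gamma.$$

*(3) Suppose $\underline\rho_S+\underline\rho_T>1+\varepsilon$. Then arbitrary square-summable values can be prescribed simultaneously for $\langle H,\phi_k\rangle$, $k\notin S$, and $\langle H,\psi_l\rangle$, $l\notin T$, with $H\in H_2$. Moreover,*
$$\dim(X_S\cap Y_T)\ge\sum_W(|S\cap W|-1)+\sum_V(|T\cap V|-1).$$

**Proof:** See Section 5.

In the setting of (2), suppose $S$ has density $x$ in every window and $T$ has density $y$ in every window. Then
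$$\Big|\cos\Theta(S,T)-\sqrt{x(1-y)}-\sqrt{y(1-x)}\Big|\le\pi\varepsilon. \tag{2.5}$$
The same expression is the edge of the limiting distribution of principal cosines between random subspaces of relative dimensions $x$ and $y$ [15]. Here it applies wherever the indices lie within their windows.

**Remark 2.** For Laguerre bases with real poles $a<b$ and windows of length $L$, the densities are ordinary proportions, and
$$\varepsilon=\frac{4\kappa L^2}{\pi^2},\qquad \kappa=\frac{(1+a)(1-b)}{(1-a)(1+b)},\qquad \mu\ge|\langle\phi_1,\psi_1\rangle|=\frac{2\sqrt\kappa}{1+\kappa}.$$
For example, take $a=0$, $b=0.99$ and $L=7$, so that $\varepsilon<1/7$. No nonzero system uses at most three coefficients per window in both bases. Every choice of four indices per window in both bases supports an infinite-dimensional space of systems. In comparison, (1.2) says nothing about supports with 15 or more elements in total.

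**Remark 3.** The window length $\kappa^{-1/2}$ is optimal in order. If $c$ is the hyperbolic midpoint of $a$ and $b$, the coefficients of $\chi_c$ in both bases have moduli in geometric progression with ratio $(1-\sqrt\kappa)/(1+\sqrt\kappa)\le e^{-2\sqrt\kappa}$. For $S=T=\{1,\dots,n\}$, (2.2) gives $\sin\Theta(S,T)\le2e^{-2n\sqrt\kappa}$. When $\kappa^{-1/2}\ll n\ll L$, the densities and the angle all tend to zero.

For exact expansions of rational functions, neither short windows nor distant poles are needed.

**Theorem 3.** *Consider two Laguerre bases with distinct poles $a,b$, and let $H\in H_2$ be nonzero and rational. Its two supports have natural densities, and*
$$\operatorname{dens}S+\operatorname{dens}T\ge1.$$
*Equality holds exactly when one of the expansions is finite.*

**Proof:** See Appendix B.

From now on, except in the proofs of Theorems 1 and 3, the windows are fixed and $\varepsilon<1$.

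**Definition 3.** A square-summable sequence is *locally $r$-sparse* if it has at most $r$ nonzero entries in each window. Let $\rho(r)$ be the supremum of the densities of sets of at most $r$ indices, over all windows of both bases, and put
$$c_r=\sin\min\{\pi/2,\ 2\vartheta(\rho(r))+\gamma\}.$$

By (2.4), locally $r$-sparse sequences satisfy
$$|\langle\Phi\alpha,\Psi\beta\rangle|\le c_r\|\alpha\|\|\beta\|. \tag{2.6}$$

**Theorem 4 (Uniqueness).** *If $\rho(2r)<(1-\varepsilon)/2$, every $H\in H_2$ has at most one representation (1.1) with locally $r$-sparse $\alpha$ and $\beta$. For Laguerre bases with windows of length $L\ge2$, this uniqueness holds if $r/L<(1-\varepsilon)/4$ and fails if $r/L>(1+\varepsilon)/4$.*

**Proof:** See Appendix A.

## 3 Reconstruction of locally sparse systems

Inequality (2.6) allows the two parts of (1.1) to be separated by successive projections, in the manner of [16]. Let $\mathcal T$ retain $r$ entries of largest modulus in each window. Given $H$, start from $\beta^0=0$ and set
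$$\alpha^j=\mathcal T\Phi^*(H-\Psi\beta^{j-1}),\qquad \beta^j=\mathcal T\Psi^*(H-\Phi\alpha^j).$$

**Theorem 5.** *Let $H=\Phi\alpha+\Psi\beta+\Delta$, where $\alpha,\beta$ are locally $r$-sparse and $\Delta\in H_2$. If $c=c_{2r}<1/2$, then for $j\ge1$,*
$$\max\{\|\alpha^j-\alpha\|,\|\beta^j-\beta\|\}\le(2c)^{2j-1}\|\beta\|+\frac{2\|\Delta\|}{1-2c}.$$

**Proof:** See Appendix A.

For small $\varepsilon$, this covers all infinite supports below a fixed positive local density, with arbitrary coefficients.

## 4 The number of measurements for exact reconstruction by $l_1$ optimization

We next use the signal model of [5], with a fixed support and random signs. List $\phi_1,\dots,\phi_{n_1},\psi_1,\dots,\psi_{n_2}$ as $f_1,\dots,f_n$, and let $H=\sum\theta_jf_j$. Draw $z_1,\dots,z_m$ independently from a probability measure $\nu\,d\sigma$, where $|f_j|^2\le K\nu$ on $\mathbb T$ for all $j$. Consider
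$$\min\|\hat\theta\|_1\quad\text{subject to}\quad\sum_j\hat\theta_jf_j(z_i)=H(z_i),\quad 1\le i\le m. \tag{4.1}$$

**Theorem 6.** *Let $\theta$ have a fixed nonempty support $\Lambda$ with at most $r$ elements in each window of either basis. Let its signs be independent and uniform on $\{\pm1\}$, independently of the sample points. For $0<\delta<1$, put $\ell=\log(8n^2/\delta)$. If*
$$c_{r+1}\le\frac1{8\sqrt\ell}\qquad\text{and}\qquad m\ge384\,K|\Lambda|\,\ell^2,$$
*then $\theta$ is the unique solution of (4.1) with probability at least $1-\delta$.*

**Proof:** See Appendix C.

**Remark 4.** For the Laguerre pair of Remark 2, the choice $\nu=(|\chi_a|^2+|\chi_b|^2)/2$ gives $K=2$. Also $c_{r+1}\le2\sqrt{(r+1)/L}+\varepsilon$. If $\kappa$ is at most a small constant times $\ell^{-5/2}$, we may take $r=1$ and $L$ a large constant times $\ell$. The support can then have size of order $n/\ell$. Theorem 4 of [5] uses at least order $|\Lambda|^2$ uniform samples, and its proof needs $|\Lambda|=O(\mu^{-2})$.

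## 5 Proof of Theorem 2

The proof compares $X_S$ and $Y_T$ with two nearly orthogonal subspaces that do not depend on the supports. Define the orthogonal sums
$$U=\bigoplus_W\{u\in X_W:u(1)=0\},\qquad U'=\bigoplus_V\{u'\in Y_V:u'(-1)=0\}.$$

**Lemma 1.** *For $u\in U$ and $u'\in U'$, we have $|\langle u,u'\rangle|\le\varepsilon\|u\|\|u'\|$.*

*Proof.* Put $s=(1-z)/(1+z)$ and $w_k=\operatorname{Re}p_k$. Multiply each $\phi_k$ by a unimodular constant so that $\phi_k(1)=\sqrt{w_k}$. Then (2.1) becomes
$$\phi_k=\frac{s\sqrt{w_k}}{1+p_ks}R_k,\qquad R_k=\frac{1+s}{s}\prod_{j<k}\frac{1-\bar p_js}{1+p_js}.$$
Consequently,
$$R_k-R_{k+1}=2\sqrt{w_k}\,\phi_k,\qquad \phi_k/s=\sqrt{w_k}\,R_k-p_k\phi_k. \tag{5.1}$$

Let $u=\sum_{k\in W}u_k\phi_k$ with $u(1)=\sum_{k\in W}\sqrt{w_k}u_k=0$, and let $k_0=\min W$. Substitute $R_k=R_{k_0}-2\sum_{k_0\le j<k}\sqrt{w_j}\phi_j$ into the second identity in (5.1). The terms containing $R_{k_0}$ cancel, so $u/s=\sum_{j\in W}v_j\phi_j$, where
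$$
\begin{aligned}
v_j&=-p_ju_j-2\sqrt{w_j}\sum_{k\in W,\ k>j}\sqrt{w_k}\,u_k\\
&=-i(\operatorname{Im}p_j)u_j+\sum_{k\in W}\operatorname{sgn}(j-k)\sqrt{w_jw_k}\,u_k.
\end{aligned}
$$
The second equality uses $u(1)=0$ again.

Let $\tau=\sum_{k\in W}w_k$, and consider the integral operator with kernel $\operatorname{sgn}(x-y)$ on $L^2(0,\tau)$. The orthogonal basis $e^{i\pi nx/\tau}$, with $n$ odd, diagonalizes it with eigenvalues $2\tau/(i\pi n)$. Its norm is therefore $2\tau/\pi$. The matrix $(\operatorname{sgn}(j-k)\sqrt{w_jw_k})$ is its compression to the normalized indicators of consecutive intervals of lengths $w_k$. Hence
$$\|u/s\|\le\eta_\Phi\|u\|.$$
Since $u/s$ remains in $X_W$, orthogonality extends this inequality to finite sums over windows.

The substitution $z\mapsto-z$ replaces $s$ by $1/s$ and $b_l$ by $-b_l$. It gives $\|su'\|\le\eta_\Psi\|u'\|$ for finite sums in $U'$. By Cauchy–Schwarz,
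$$|\langle u,u'\rangle|\le\int|u/s|\,|su'|\,d\sigma\le\varepsilon\|u\|\|u'\|.$$
The general case follows by continuity. $\square$

Let $P,P'$ be the orthogonal projections onto $E=U^\perp$ and $E'=(U')^\perp$. The vectors
$$e_W=\Big(\sum_{k\in W}w_k\Big)^{-1/2}\sum_{k\in W}\sqrt{w_k}\,\phi_k$$
form an orthonormal basis of $E$. Cauchy–Schwarz in each window gives
$$\|Pf\|^2\le\overline\rho_S\|f\|^2\quad(f\in X_S),\qquad \|P'g\|^2\le\overline\rho_T\|g\|^2\quad(g\in Y_T). \tag{5.2}$$
Lemma 1 gives
$$\|P'u\|\ge\|u\|\cos\gamma\quad(u\in U),\qquad \|Pu'\|\ge\|u'\|\cos\gamma\quad(u'\in U'). \tag{5.3}$$

**Proof of (1).** We may assume $\overline\rho_S,\overline\rho_T<1$. For nonzero $f\in X_S$ and $g\in Y_T$, the vectors $u=f-Pf$ and $u'=g-P'g$ are nonzero. By Lemma 1 and (5.2),
$$\frac\pi2-\gamma\le\angle(u,u')\le\vartheta(\overline\rho_S)+\angle(f,g)+\vartheta(\overline\rho_T).$$
This proves (2.4). If $\overline\rho_S+\overline\rho_T<1-\varepsilon$, then (2.3) gives $\cos(\vartheta(\overline\rho_S)+\vartheta(\overline\rho_T))>\sin\gamma$, so the bound is positive.

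**Proof of (2).** By symmetry, assume that a window of the second basis has at least three elements. The hypotheses keep all densities bounded away from $0$ and $1$. Let $\Pi_S$ be the orthogonal projection onto $X_S$, and define
$$Ge_W=\rho_W(S)^{-1}\Pi_Se_W-e_W.$$
This vector lies in $X_W$, is orthogonal to $e_W$, and has squared norm $\rho_W(S)^{-1}-1$. Thus $G:E\to U$ is bounded and bounded below. For nonzero $e\in E$,
$$e+Ge\in X_S,\qquad \underline\rho_S\le\frac{\|e\|^2}{\|e+Ge\|^2}\le\overline\rho_S. \tag{5.4}$$
Define $G':E'\to U'$ in the same way from $T$. By (5.3), the operator
$$M=PG'P'G:E\to E$$
is bounded below.

We claim that $M$ is not onto. In a window $V$ with at least three elements, $U'\cap Y_V$ has dimension at least two. It therefore contains a nonzero vector $v$ orthogonal to the range of $G'$. If $Pv=Me$, injectivity of $P$ on $U'$ would give $v=G'P'Ge$, a contradiction.

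Hence $0$ lies in the spectrum of $M$. Let $\lambda$ be the largest nonnegative real number in that spectrum. It is a boundary point of the spectrum, so it is an approximate eigenvalue. Since $M$ is bounded below, $\lambda>0$.

Let $e$ run through a sequence of unit vectors with $Me-\lambda e\to0$, and set
$$u=Ge,\qquad e'=P'u,\qquad u'=G'e'.$$
Then $Pu'=Me$. Writing a hat for normalization, we obtain from (5.3)
$$\|\hat e'-\hat u\|\le2\sin(\gamma/2),\qquad \|\hat u'-e\|\le2\sin(\gamma/2)+o(1).$$
By (5.4), the normalizations of $e+u\in X_S$ and $e'+u'\in Y_T$ are
$$f=e\sin\omega+\hat u\cos\omega,\qquad g=\hat e'\sin\omega'+\hat u'\cos\omega',$$
with $\omega\ge\vartheta(\underline\rho_S)$, $\omega'\ge\vartheta(\underline\rho_T)$ and $\omega+\omega'\le\pi/2$.

Since $e\perp\hat u$, the vector $g_0=\hat u\sin\omega'+e\cos\omega'$ has norm one, and $\angle(f,g_0)=\pi/2-\omega-\omega'$. Furthermore,
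$$\|g-g_0\|\le2\sqrt2\sin(\gamma/2)+o(1)\le2\sin\gamma+o(1).$$
Thus $\angle(g,g_0)\le2\gamma+o(1)$, and the triangle inequality proves (2).

**Proof of (3).** Both lower densities are positive, and $\overline\rho_{S^c}+\overline\rho_{T^c}<1-\varepsilon$. For $0\le t\le1$, define
$$D_t:X_{S^c}\oplus Y_{T^c}\to H_2,\qquad D_t(f,g)=(f-tPf)+(g-tP'g).$$
By (5.2), $\|f-tPf\|^2\ge\underline\rho_S\|f\|^2$. The angle between $f-tPf$ and $f-Pf$ is at most $\vartheta(\overline\rho_{S^c})$. The corresponding statements hold for $g$. The proof of (1) shows that the angle between the two summands has a positive lower bound. Hence every $D_t$ is bounded below.

In particular, $D_0^*$ is onto, which is the assertion about prescribed coefficients. The codimension of the range, finite or infinite, is constant along a norm-continuous path of operators that are bounded below [17, Ch. IV, §5]. At $t=0$ it equals $\dim(X_S\cap Y_T)$.

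At $t=1$, the range is the sum of $(I-P)X_{S^c}\subset U$ and $(I-P')Y_{T^c}\subset U'$. The first has codimension
$$\sum_W\big(|W|-1-|W\setminus S|\big)=\sum_W(|S\cap W|-1)$$
in $U$, and the second has the analogous codimension in $U'$. Since $U\cap U'=\{0\}$, the dimension bound follows. $\square$

## 6 Conclusion

For the ORF pairs considered here, uniqueness of a sparse representation is governed by the local density of its coefficients. When the time scales are separated, the critical sum of the two densities is one, up to the explicit error $\varepsilon$. For unknown supports in a Laguerre pair, the critical density in each basis is $1/4$, up to $\varepsilon/4$.

One case is not settled. By Remark 3, stable estimates with uniform constants require short windows, whereas Theorem 3 needs no windows for rational functions. We do not know whether a nonzero, nonrational $H\in H_2$ can have supports of natural density zero in two distinct Laguerre bases.

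## Appendix A. Proofs of Theorems 1, 4 and 5

We use the inequality of Montgomery and Vaughan [18, Corollary 2]: if the integers $n_j$ differ pairwise by at least $L$ and $\Gamma\subset\mathbb T$ is an arc, then
$$\int_\Gamma\Big|\sum_jx_jw^{n_j}\Big|^2d\sigma(w)\le\big(\sigma(\Gamma)+1/L\big)\sum_j|x_j|^2. \tag{A.1}$$
It extends to vector coefficients by summing over coordinates. Put $\tau_\Phi=\sum_{k\le d}|\chi_{a_k}|^2$ and $\tau_\Psi=\sum_{l\le d}|\chi_{b_l}|^2$.

**Lemma 2.** *Under the periodicity assumption of Theorem 1, every $f\in X_S$ and every arc $J$ satisfy*
$$\int_J|f|^2d\sigma\le N_L(S)\Big(\frac1L+\int_J\tau_\Phi\,d\sigma\Big)\|f\|^2.$$

*Proof.* It suffices to treat finite expansions. Let $B=\prod_{k\le d}B_{a_k}$, so that $\phi_{k+nd}=\phi_kB^n$ and $|B'|=\tau_\Phi$ on $\mathbb T$. Write $f=\sum u_nB^n$ with $u_n\in X_{\{1,\dots,d\}}$, and define the vector-valued polynomial $F(w)=\sum u_nw^n$. For $j\ge0$,
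$$\int B^j|f|^2d\sigma=\sum_n\langle u_n,u_{n+j}\rangle=\int w^j\|F(w)\|^2d\sigma(w).$$
Therefore the image of the measure $|f|^2d\sigma$ under $B$ is $\|F\|^2d\sigma$. The set $B(J)$ is an arc, possibly the whole circle, of measure at most $\int_J\tau_\Phi\,d\sigma$, and
$$\int_J|f|^2d\sigma\le\int_{B(J)}\|F\|^2d\sigma.$$

Any $L$ consecutive integers contain at most $N=N_L(S)$ indices $n$ with $u_n\ne0$. Taking every $N$th such index splits $F$ into $N$ polynomials whose exponents are separated by at least $L$. Apply (A.1) to each and use Cauchy–Schwarz. $\square$

**Proof of Theorem 1.** We first record that
$$\int\min\{|\chi_a|^2,|\chi_b|^2\}\,d\sigma=\frac2\pi\arcsin|\langle\chi_a,\chi_b\rangle|. \tag{A.2}$$
Indeed, $|\chi_a|^2d\sigma$ is harmonic measure at $\bar a$, and both sides are invariant under automorphisms of the disc. For distinct poles we may thus take $a=0<b<1$. Then $|\langle\chi_0,\chi_b\rangle|=\sqrt{1-b^2}$, and $|\chi_b(e^{it})|\ge1$ exactly when $\cos t\ge b$. This arc contributes $(\arccos b)/\pi$. Its complement contributes the same amount, by the automorphism interchanging the poles. For equal poles, both sides are one.

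Let $J=\{\tau_\Phi\le\tau_\Psi\}$. Clearing the positive denominators of $\tau_\Phi-\tau_\Psi$ leaves a real trigonometric polynomial of degree at most $2d-1$. Up to finitely many points, each of $J$ and $J^c$ is therefore a union of at most $2d-1$ arcs. Put
$$\delta_1=\int_J\tau_\Phi\,d\sigma,\qquad\delta_2=\int_{J^c}\tau_\Psi\,d\sigma.$$
Each $\chi_{a_k}$ is a unit vector in the span of $\phi_1,\dots,\phi_d$, and similarly for $\chi_{b_l}$. Hence $|\langle\chi_{a_k},\chi_{b_l}\rangle|\le d\mu$, and (A.2) gives
$$\delta_1+\delta_2\le\sum_{k,l\le d}\int\min\{|\chi_{a_k}|^2,|\chi_{b_l}|^2\}\,d\sigma\le d^3\mu.$$
For $d=1$ and distinct poles, the computation above gives $\delta_1=\delta_2\le(\arcsin\mu)/\pi$. For $d=1$ and equal poles, $h>1/2$, so the hypothesis forces one support to be empty and the theorem is trivial.

For unit vectors $f\in X_S$ and $g\in Y_T$, Lemma 2 now yields
$$x:=\int_J|f|^2d\sigma\le hN_L(S),\qquad y:=\int_{J^c}|g|^2d\sigma\le hN_L(T).$$
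Cauchy–Schwarz on $J$ and $J^c$ gives
$$|\langle f,g\rangle|\le\sqrt{x(1-y)}+\sqrt{y(1-x)}=\sin(\vartheta(x)+\vartheta(y)).$$
By (2.3), $\vartheta(hN_L(S))+\vartheta(hN_L(T))<\pi/2$, and the result follows. $\square$

**Proof of Theorem 4.** The first hypothesis and (2.3) give $c_{2r}<1$. The coefficient differences $\xi,\zeta$ of two representations are locally $2r$-sparse. By (2.6),
$$0=\|\Phi\xi+\Psi\zeta\|^2\ge(1-c_{2r})(\|\xi\|^2+\|\zeta\|^2),$$
so they vanish. For Laguerre bases, $\rho(2r)\le2r/L$, which gives the stated sufficient condition.

If $r/L>(1+\varepsilon)/4$, choose $S$ and $T$ with $\min\{2r,L\}\ge2$ elements in every window. Theorem 2(3) provides $\Phi\alpha=\Psi\beta\ne0$ with supports in $S$ and $T$. Split $\alpha=\alpha'+\alpha''$ and $\beta=\beta'+\beta''$ into locally $r$-sparse sequences. Then
$$\Phi\alpha'-\Psi\beta'=-\Phi\alpha''+\Psi\beta''$$
gives two distinct representations of one function. $\square$

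**Proof of Theorem 5.** Put $x=\Phi^*(H-\Psi\beta^{j-1})$, and let $S$ be the union of the supports of $\alpha$ and $\alpha^j$. Since $\alpha^j$ is a nearest locally $r$-sparse sequence to $x$, we have $\|\alpha^j-x_S\|\le\|\alpha-x_S\|$. Also,
$$x_S-\alpha=\big(\Phi^*\Psi(\beta-\beta^{j-1})+\Phi^*\Delta\big)_S.$$
Both $S$ and the support of $\beta-\beta^{j-1}$ have at most $2r$ elements per window. Thus (2.6) gives
$$\|\alpha^j-\alpha\|\le2\|x_S-\alpha\|\le2c\|\beta^{j-1}-\beta\|+2\|\Delta\|.$$
Likewise, $\|\beta^j-\beta\|\le2c\|\alpha^j-\alpha\|+2\|\Delta\|$. Iterating proves the theorem. $\square$

## Appendix B. Proof of Theorem 3

By partial fractions, $H$ is a finite combination of the functions $z^j/(1-\bar wz)^{j+1}$ with $|w|<1$. These represent the functionals $g\mapsto g^{(j)}(w)/j!$. Let $Z$ be the nonempty set of points $w$ that occur. For $w\ne\bar a$, the quotient $(\chi_aB_a^k)^{(j)}(w)/B_a(w)^k$ is a polynomial in $k$ of degree exactly $j$. Consequently, for all large $k$,
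$$\langle\phi_{k+1},H\rangle=\sum_{w\in Z\setminus\{\bar a\}}Q_w(k)B_a(w)^k, \tag{B.1}$$
with nonzero polynomials $Q_w$. An analogous formula holds for the second basis.

If $Z=\{\bar a\}$, then $S$ is finite and $T$ is cofinite, so equality holds. The case $Z=\{\bar b\}$ is symmetric. We exclude these cases from now on.

Let $D,D'$ be the smallest closed hyperbolic discs containing $Z$ with centres $\bar a,\bar b$, respectively. Both have positive radius. The nonempty arcs $\partial D\cap D'$ and $\partial D'\cap D$ subtend angles $2\omega$ and $2\omega'$ at their respective centres. If the circles cross, then $\omega,\omega'$ are two angles of the hyperbolic triangle formed by the centres and a crossing point, so $\omega+\omega'<\pi$. Otherwise the circles are tangent, and either $\omega=\omega'=0$ or $\{\omega,\omega'\}=\{0,\pi\}$.

The Skolem–Mahler–Lech theorem [19] states that the zero set of a complex linear recurrence sequence differs by a finite set from a union of residue classes to some modulus. Suppose that (B.1) has $t$ such classes modulo $N$. Then $\operatorname{dens}S=1-t/N$. Fix $w_0\in Z\cap\partial D$, and put
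$$Z_0=\{w\in Z:B_a(w)^N=B_a(w_0)^N\}\subset\partial D\cap D'.$$
Restrict (B.1) to a vanishing class $k\equiv r\pmod N$. Exponential sequences with distinct nonzero bases are linearly independent over the polynomials, so
$$\sum_{w\in Z_0}B_a(w)^rQ_w=0$$
as a polynomial identity. Choose a degree in which $Q_{w_0}$ has a nonzero coefficient. We obtain numbers $x_w$, independent of $r$ and not all zero, such that $\sum_{w\in Z_0}x_wB_a(w)^r=0$ for each of the $t$ residues.

The points $B_a(w)$, $w\in Z_0$, are distinct and lie on an arc of angle $2\omega$ of a circle centred at zero. They can therefore be written as $\lambda e^{2\pi ij_w/N}$, with $\lambda\ne0$ and distinct integers
$$0\le j_w\le\min\{N\omega/\pi,\ N-1\}.$$
The nonzero polynomial $\sum x_wX^{j_w}$ vanishes at $t$ distinct $N$th roots of unity. Hence
$$\operatorname{dens}S\ge1-\omega/\pi,\qquad\operatorname{dens}S>0.$$
The same argument applies to $T$ and $\omega'$, so both expansions are infinite. If $\omega+\omega'<\pi$, the densities add up to more than one. In the remaining case, one density equals one and the other is positive. $\square$

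## Appendix C. Proof of Theorem 6

We follow the random-sign certificate method of [7], [20], with (2.6) in place of a coherence estimate. Let $A_{ij}=f_j(z_i)/\sqrt{m\nu(z_i)}$, and denote column $j$ by $A_j$. We use two known facts.

First, $\theta$ is the unique $l_1$ minimizer if $A_\Lambda$ is injective and
$$|\langle v_j,\operatorname{sgn}\theta_\Lambda\rangle|<1\quad(j\notin\Lambda),\qquad v_j=(A_\Lambda^*A_\Lambda)^{-1}A_\Lambda^*A_j; \tag{C.1}$$
see [21, Ch. 4].

Second, let $Y$ be a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $R$. Let $\lambda_-,\lambda_+$ be the extreme eigenvalues of $\mathbb EY$. For $0<t<1$, the matrix Chernoff inequalities [22, Theorem 1.1] give
$$\Pr\{\lambda_{\min}(Y)\le(1-t)\lambda_-\}\le ne^{-t^2\lambda_-/(2R)},$$
$$\Pr\{\lambda_{\max}(Y)\ge(1+t)\lambda_+\}\le ne^{-t^2\lambda_+/(3R)}.$$

Take $t=1/(8\sqrt\ell)\le1/8$ and $Y_j=A_{\Lambda\cup\{j\}}^*A_{\Lambda\cup\{j\}}$. The matrix $\mathbb EY_j$ is the Gram matrix of the selected functions. By (2.6), its extreme eigenvalues satisfy
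$$1-t\le\lambda_-\le1\le\lambda_+\le1+t.$$
We may take $R=2K|\Lambda|/m$, and then $t^2/(3R)\ge\ell$. Outside an event of probability at most $2n^2e^{-\ell}=\delta/4$, every $Y_j$ has its spectrum in $[(1-t)^2,(1+t)^2]$.

Fix sample points outside this event. Then $A_\Lambda$ is injective. For $j\notin\Lambda$, the vector $A_\Lambda^*A_j$ is a block of $Y_j-I$, so
$$\|v_j\|\le\frac{2t+t^2}{(1-t)^2}\le4t=\frac1{2\sqrt\ell}.$$
Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\Pr\{|\langle v_j,\operatorname{sgn}\theta_\Lambda\rangle|\ge1\}\le4e^{-\ell}.$$
Thus (C.1) fails with conditional probability at most $4ne^{-\ell}\le\delta/2$. The total failure probability is less than $\delta$. $\square$
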